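# The Critical Signal-to-Noise Ratio of Joint Block Diagonalization with Two Equal Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for general joint block diagonalization are commonly tested on matrices $A_i=V^TD_iV$, $i=1,\dots,m$. The $D_i\in\mathbb R^{n\times n}$ have independent centered Gaussian entries, of variance $1$ inside the diagonal blocks and $\sigma^2$ outside. We study how low $\mathrm{SNR}=10\log_{10}\sigma^{-2}$ can be when there are two blocks of equal size and $n\to\infty$. Let
$$\mathrm{SNR}_*=10\log_{10}\frac{\sqrt{2m}+1}{\sqrt{2m}-1}.$$
If $0<\mathrm{SNR}<\mathrm{SNR}_*$ and $V$ is Gaussian or Haar orthogonal, no method of any cost finds a diagonalizer correlated with the true one, or reliably detects the blocks. If $\mathrm{SNR}>\mathrm{SNR}_*$ and $V$ is orthogonal, both tasks are solved in polynomial time by adding one term to the least squares problem for $A_iZ=Z^TA_i$ of Cai and Liu. For Gaussian $V$, the same method succeeds above $(1+\varepsilon)\mathrm{SNR}_*$ once $m\ge m_0(\varepsilon)$.

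## 1. Introduction

The general joint block diagonalization (GJBD) problem asks for a nonsingular $W$ that makes $W^TA_1W,\dots,W^TA_mW$ nearly block diagonal, with the block structure itself unknown. It arises in independent subspace analysis and in the separation of convolutive mixtures. Cai and Liu [5], extending the orthogonal method of Maehara and Murota [13], solve it by block diagonalizing a matrix $Z$ for which $\sum_i\|A_iZ-Z^TA_i\|_F^2$ is small.

They test their method on a random model from [7], with $m=20$ and SNR down to $20$ dB, and find its advantage greatest at low SNR. We ask how much lower any method can go. We first state their model, for blocks of equal size, and the two problems to be studied.

**Definition 1.1.** Let $n=tk$, $\tau_n=(k,\dots,k)$ and $0\le\sigma<1$. Let $D_1,\dots,D_m\in\mathbb R^{n\times n}$ have independent centered Gaussian entries, of variance $1$ in the $t$ diagonal blocks and $\sigma^2$ elsewhere. Let $V$ be nonsingular and independent of them. The *planted set* is
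$$A_i=V^TD_iV,\qquad i=1,\dots,m.$$
Its parameters are
$$v=\frac{1+(t-1)\sigma^2}{t},\qquad \lambda=\frac{1-\sigma^2}{1+(t-1)\sigma^2},\qquad \kappa=2m\lambda^2 .$$
The *structureless set* is defined in the same way, with all entries of the $D_i$ of variance $v$. Up to scale, it is the case $t=1$.

In [5] the matrix $V$ is *Gaussian*, that is, it has independent standard normal entries. For $t=2$, the condition $\kappa<1$ is the same as $\mathrm{SNR}<\mathrm{SNR}_*$.

**Definition 1.2.** Let $t=2$ and $S_0=\operatorname{diag}(I_k,-I_k)$. For nonsingular $W=[W_1\ W_2]$ with $W_j\in\mathbb R^{n\times k}$, let $P_j$ be the orthogonal projector onto the range of $VW_j$. The *overlap* of $W$ is
$$\operatorname{ov}(W)=\tfrac1n\,|\operatorname{tr}S_0(P_1-P_2)| .$$

Thus $\operatorname{ov}(W)$ is the absolute value of the mean of $\cos2\theta$ over the principal angles between the computed and true subspaces, in the coordinates of the $D_i$. It equals $1$ exactly when $W$ is equivalent to $V^{-1}$ in the sense of [5].

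**The recovery problem.** Given the planted set with $t=2$, compute $W$ such that $\liminf_{n\to\infty}\mathbb E\operatorname{ov}(W)>0$.

**The detection problem.** Distinguish the planted set from the structureless set, with both error probabilities tending to zero.

The guarantees we know for noisy joint block diagonalization are perturbative. Cai and R.-C. Li [4] bound the error of a computed diagonalizer. Cai and P. Li [3] give sufficient conditions for identifying the blocks under small noise. He and Kressner [9] treat blocks of size one. These results do not locate the noise level at which the problem becomes unsolvable.

Our threshold has the form of the Kesten–Stigum threshold for the stochastic block model, predicted in [6] and proved in [14, 16]. Related thresholds are known for spiked matrices [15, 20]. In those models the signal is a low-rank mean with $O(n)$ parameters. Here the mean is zero and the signal is a subspace with $n^2/4$ parameters, so different arguments are needed.

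We prove three results.

1. For $t=2$ and $\kappa<1$, recovery and detection are impossible whenever the law of $V$ is invariant under orthogonal multiplication from the left (Theorem 2.2). This includes the Gaussian $V$ of [5].
2. For $\kappa>1$ and known $V^TV$, a modification of the method of [5] finds the number $t$ of equal blocks, and solves the recovery problem when $t=2$ (Theorem 3.5). So $\mathrm{SNR}_*$ is the exact two-block threshold for Haar orthogonal $V$ and every $m$. For $m=20$ it is about $1.4$ dB.
3. For Gaussian $V$, the two-block threshold is $(1+o(1))\mathrm{SNR}_*$ as $m\to\infty$ (Corollary 3.6).

Several ideas are borrowed. The use of second moments to rule out estimation follows [2]. The integral in Lemma 2.1 is a real analogue of a unitary integral studied in [1], and we bound it by loop equations as in [12]. Our quadratic form plays the role of the Bethe Hessian of a graph [17]. Its analysis uses a finite-$n$ form of the familiar link between Gaussian matrices and free creation operators [19]. Related spectral gaps for unitary matrices without planted structure appear in [8].

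Section 2 proves the lower bound, section 3 presents and analyzes the method, and section 4 lists what remains open.

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, and $\mathbb S_n$ for the real symmetric matrices. The space $\mathscr S$ consists of the matrices $\operatorname{diag}(s_1I_k,\dots,s_tI_k)$. The orthogonal projectors of $\mathbb R^{n\times n}$ onto $\mathscr S$ and onto the multiples of $I$ are $\Pi$ and $\Pi_0$, and $\Pi_1=\Pi-\Pi_0$. Limits are taken as $n\to\infty$ with all other parameters fixed, and $o_P(1)$ denotes a quantity tending to zero in probability.

## 2. On the limits of recovery and detection

In this section $t=2$. We first bound an exponential moment of the angles between two random subspaces, and then derive the lower bound from it.

### 2.1. An exponential moment

Let $S,S'$ be independent copies of $U^TS_0U$, with $U$ Haar orthogonal. The principal angles $\theta_1,\dots,\theta_k$ between their $+1$ eigenspaces have density proportional to $\prod_{j<l}|\cos^2\theta_j-\cos^2\theta_l|$ on $[0,\pi/2]^k$; see [10]. Put $\phi_j=2\theta_j$. The eigenvalues of $SS'$ are $e^{\pm\mathrm i\phi_j}$, and $\phi\in[0,\pi]^k$ has density proportional to
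$$w(\phi)=\prod_{j<l}|2\cos\phi_j-2\cos\phi_l| .$$
For $0<\alpha<1$ define
$$p_r=\operatorname{tr}(SS')^r=2\sum_j\cos r\phi_j,\qquad \Phi_\alpha=\sum_{r\ge1}\frac{\alpha^rp_r^2}{4r}.$$

**Lemma 2.1.** *For $0<\kappa<1$ there is a constant $C_\kappa\ge1$ such that $\mathbb E[(1+p_1^2)e^{\Phi_\kappa}]\le C_\kappa$ for all $k$.*

*Proof.* Since $|p_r|\le2k$, we may assume that $k$ is large. All constants below depend only on $\kappa$.

*Step 1: a rough bound.* From $|1-\alpha e^{\mathrm i\psi}|^2\ge\alpha|1-e^{\mathrm i\psi}|^2$ we get
$$|2\cos\phi-2\cos\psi|=|1-e^{\mathrm i(\phi-\psi)}|\,|1-e^{\mathrm i(\phi+\psi)}|\le\frac1\alpha\exp\Big(-2\sum_{r\ge1}\frac{\alpha^r}{r}\cos r\phi\cos r\psi\Big).$$
Multiplying over the pairs $j<l$ gives
$$\ln w\le\tbinom k2\ln\frac1\alpha+k\ln\frac1{1-\alpha}-\Phi_\alpha .$$
Under the uniform measure $\ln w$ has mean zero, so $w$ has mean at least $1$. Taking $\alpha=1-1/k$, we obtain
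$$\mathbb E\,e^{\Phi_\alpha}\le(ek)^k.\tag{2.1}$$

*Step 2: integration by parts.* Let $\nabla_r=\sum_j\sin(r\phi_j)\,\partial/\partial\phi_j$. With $p_0=2k$,
$$\nabla_rp_s=\tfrac s2\,(p_{r+s}-p_{|r-s|}).$$
We also have
$$-\frac{\sin r\phi\sin\phi-\sin r\psi\sin\psi}{\cos\phi-\cos\psi}=\cos r\phi+\cos r\psi+2\sum_{a=1}^{r-1}\cos a\phi\,\cos(r-a)\psi,$$
because the right side telescopes after multiplication by the denominator. Summing this identity over pairs gives $\nabla_r\ln w$, and hence
$$\frac1w\sum_j\frac{\partial}{\partial\phi_j}(w\sin r\phi_j)=\frac k2p_r+\frac14\sum_{a=1}^{r-1}p_ap_{r-a}+e_r,\qquad|e_r|\le2rk .$$

Write $\Phi=\Phi_\kappa$. The vector field $(p_re^\Phi w\sin r\phi_j)_j$ is Lipschitz, and its normal component vanishes on the boundary of $[0,\pi]^k$. Its divergence therefore has integral zero, which yields
$$\frac k2(1-\kappa^r)\,\mathbb E[p_r^2e^\Phi]\le\mathbb E\Big[\Big(\tfrac14|p_r\Gamma_r|+2rk(1+|p_r|)\Big)e^\Phi\Big],\tag{2.2}$$
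where
$$\Gamma_r=\sum_{a=1}^{r-1}p_ap_{r-a}-\sum_{1\le s<r}\kappa^sp_sp_{r-s}-\sum_{s>r}\kappa^sp_sp_{s-r}+\sum_{s\ge1}\kappa^sp_sp_{r+s}.$$

Put $y_r=\kappa^{r/2}|p_r|$, $Y^2=\sum_{r\ge1}y_r^2$ and $\Theta=\sum_{r\ge1}y_r$. Multiply any one of the four sums in $\Gamma_r$ by $\kappa^r|p_r|$, take absolute values, and sum over $r$. The result is at most $\sum_{a,b\ge1}y_ay_by_{a+b}\le\Theta Y^2$. Thus (2.2) gives
$$\frac{(1-\kappa)k}2\,\mathbb E[Y^2e^\Phi]\le\mathbb E[\Theta Y^2e^\Phi]+Ck\,\mathbb E[(1+Y)e^\Phi].\tag{2.3}$$

*Step 3: the cubic term.* Fix $\kappa'\in(\kappa,1)$. For large $k$ we have $\alpha\ge\kappa'$, and the Cauchy–Schwarz inequality gives
$$\Theta^2\le(\Phi_{\kappa'}-\Phi)\sum_{r\ge1}\frac{4r\kappa^r}{\kappa'^r-\kappa^r}\le C(\Phi_\alpha-\Phi).$$
So $\Phi\le\Phi_\alpha-ck^2$ on the event $\Theta>(1-\kappa)k/4$. Since always $\Theta Y^2\le Ck^3$, (2.1) shows that this event contributes $o(1)$ to $\mathbb E[\Theta Y^2e^\Phi]$. The contribution of its complement is absorbed by the left side of (2.3).

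It follows that $\mathbb E[Y^2e^\Phi]\le C\,\mathbb E[(1+Y)e^\Phi]$, and hence
$$\mathbb E[Y^2e^\Phi]\le C'\,\mathbb Ee^\Phi .$$
By Markov's inequality, at least half of $\mathbb Ee^\Phi$ comes from the event $Y^2\le2C'$. On that event $\Phi\le Y^2/4\le C'/2$, so $\mathbb Ee^\Phi\le2e^{C'/2}$. Finally, $p_1^2\le Y^2/\kappa$. ∎

### 2.2. The lower bound

**Theorem 2.2.** *Let $t=2$ and $\kappa<1$. Suppose that $QV$ has the same law as $V$ for every orthogonal $Q$. Then the following hold for all $m$ and all even $n$.*

1. *Every $W$ computed from the planted set, possibly with randomization, satisfies $\mathbb E\operatorname{ov}(W)^2\le C_\kappa/n$.*
2. *If a test answers "planted" with probability $\pi_1$ on the planted set and $\pi_0$ on the structureless set, then $\pi_1^2\le C_\kappa\pi_0$.*

*Proof.* We may write $V=UV'$, where $U$ is Haar orthogonal and independent of $V'$. Reveal $V'$ to the method, and condition on $V'$ and on the method's random choices. The data are then $G_i=v^{-1/2}U^TD_iU$.

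For the structureless set, the $G_i$ have independent standard normal entries. Denote this expectation by $\mathbb E_0$. For the planted set, given $S=U^TS_0U$, the vectors $\operatorname{vec}G_i$ are independent Gaussian with covariance $\Sigma=I+\lambda S\otimes S$. Let $\ell_S$ be the likelihood ratio of this law to the structureless one.

Let $\Sigma'$ correspond to $S'$. Since $\lambda<1$, the matrix $\Sigma^{-1}+\Sigma'^{-1}-I$ is positive definite, and a Gaussian integral gives
$$\mathbb E_0[\ell_S\ell_{S'}]=\det(\Sigma+\Sigma'-\Sigma\Sigma')^{-m/2}=\det(I-\lambda^2SS'\otimes SS')^{-m/2}=\exp\sum_{r\ge1}\frac{2m\lambda^{2r}p_r^2}{4r}.$$
This is at most $e^{\Phi_\kappa}$, because $2m\lambda^{2r}\le\kappa^r$. By Lemma 2.1, $\mathbb E_0(\mathbb E_S\ell_S)^2\le C_\kappa$. Statement 2 follows from the Cauchy–Schwarz inequality.

For statement 1, put $Z=U^T(P_1-P_2)U$. This is the difference of the projectors onto the ranges of $V'W_1$ and $V'W_2$. Hence it is a function of the data, and $\|Z\|_F^2\le n$. Therefore
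$$n^2\,\mathbb E\operatorname{ov}(W)^2=\mathbb E_0\big\langle\mathbb E_S[\ell_S\,S\otimes S],\,Z\otimes Z\big\rangle\le n\big(\mathbb E_0\|\mathbb E_S[\ell_S\,S\otimes S]\|_F^2\big)^{1/2}\le n\big(\mathbb E[p_1^2e^{\Phi_\kappa}]\big)^{1/2}.$$
Lemma 2.1 completes the proof. ∎

**Remark 2.3.** The performance index of [5] is the largest angle between the range of $W_j$ and that of the corresponding block of $V^{-1}$, for the better ordering of the blocks. For Haar orthogonal $V$ and $\kappa<1$, Theorem 2.2 shows that this index is at least $\pi/4-o_P(1)$.

For Gaussian $V$ it stays above an absolute constant with probability tending to one. Indeed, by the Marchenko–Pastur law, all but $n/20$ singular values of $V$ then exceed $c\|V\|_2$, for an absolute $c>0$. If the index is $\theta$, then in each block all but $n/20$ of the angles in Definition 1.2 have sine at most $c^{-1}\sin\theta$. For small $\theta$ this forces $\operatorname{ov}(W)\ge1/2$.

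## 3. Solving the problems above the threshold

In this section $t\ge1$ is arbitrary. Put $M=2m$, fix $0<z<M^{-1/2}$, and set
$$\rho=1-Mz^2,\qquad\beta=zM\lambda-1 .$$
One can choose $z$ with $\beta>0$ exactly when $\kappa>1$. For matrices $B_1,\dots,B_m$ and $Z\in\mathbb S_n$, define
$$q_B(Z)=\frac z2\sum_{i=1}^m\Big[\frac{1+z}{1-z}\|B_iZ-ZB_i\|_F^2-\frac{1-z}{1+z}\|B_iZ+ZB_i\|_F^2\Big]+\rho\|Z\|_F^2 .$$
The first term is the residual of [5], restricted to symmetric $Z$. The second is the added term, and the third only shifts the eigenvalues. With $B_{m+i}=B_i^T$, expansion gives
$$q_B(Z)=\frac1{1-z^2}\sum_{a=1}^M\Big[z^2\|B_aZ\|_F^2+z^2\|ZB_a\|_F^2-z(1+z^2)\langle B_aZ,ZB_a\rangle\Big]+\rho\|Z\|_F^2.\tag{3.1}$$

Subsection 3.1 derives a sum of squares identity for this form, and subsection 3.2 uses it to locate the eigenvalues. Subsection 3.3 gives the method.

### 3.1. Some fundamentals

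Let $X_i=D_i/\sqrt{nv}$ and $X_{m+i}=X_i^T$, and define the index $\bar a$ by $X_{\bar a}=X_a^T$. Write $X_a(x,y)=c_{xy}g_{axy}$. Here the $g_{ixy}$ with $i\le m$ are independent standard normals, and $g_{\bar axy}=g_{ayx}$. The number $nc_{xy}^2$ equals $1-\lambda+\lambda t$ in the diagonal blocks and $1-\lambda$ elsewhere. Hence $c_{xy}=c_{yx}$, and for every fixed $Y$,
$$c_{xy}^2\le\frac tn,\qquad\sum_xc_{xy}^2=1,\qquad\mathbb E[X_aYX_a^T]=\mathcal EY:=\Pi_0Y+\lambda\Pi_1Y .$$

We use two standard facts.

* For an absolute constant $C$ and all $u\ge0$, $\ \mathbb P\big(\|X_a\|_2>C\sqrt t\,(2+u)\big)\le2e^{-nu^2}$ [18, Section 4.4].
* A vector-valued polynomial $f$ of degree at most $d$ in independent standard normals satisfies $\mathbb E|\nabla f|^2\le d\,\mathbb E|f|^2$. It also satisfies the hypercontractive inequality $(\mathbb E|f|^4)^{1/2}\le3^d\,\mathbb E|f|^2$ [11].

Let $\mathscr P_d$ be the space of $\mathbb R^{n\times n}$-valued polynomials in $g$ of degree at most $d$. Give it the inner product $(f,f')=\mathbb E\langle f,f'\rangle$ and the norm $\|f\|$. Let $\partial_{axy}=\partial/\partial g_{axy}$, with adjoint $\delta_{axy}=g_{axy}-\partial_{axy}$. Define
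$$(L_af)_{xy}=\sum_uc_{xu}\,\delta_{axu}f_{uy},\qquad R_af=(L_af^T)^T .$$
Then $(L_a^*f)_{uy}=\sum_xc_{xu}\partial_{axu}f_{xy}$, and
$$X_af=(L_a+L_{\bar a}^*)f,\qquad fX_a=(R_{\bar a}+R_a^*)f,\qquad L_aR_b=R_bL_a.\tag{3.2}$$

**Lemma 3.1.** *Suppose $\epsilon_d:=t(2d+1)/n\le1$. For $f,f^1,\dots,f^M\in\mathscr P_d$,*

1. $\big|\,\|\sum_aL_af^a\|^2-\sum_a\|f^a\|^2\big|\le\epsilon_d\sum_a\|f^a\|^2$;
2. $\sum_a\|L_a^*\Pi f\|^2\le\epsilon_d^2\|f\|^2$;
3. $\sum_a\|L_a^*f\|^2\le\|f\|^2-\|\Pi f\|^2+5\epsilon_d\|f\|^2$.

*Proof.* For scalar polynomials $F,F'$, and triples $\xi,\xi'$ indexing the variables,
$$\mathbb E[\delta_\xi F\,\delta_{\xi'}F']=\mathbf 1\{g_\xi\equiv g_{\xi'}\}\,\mathbb E[FF']+\mathbb E[\partial_{\xi'}F\,\partial_\xi F'].$$
Apply this to
$$\Big\|\sum_aL_af^a\Big\|^2=\sum_{x,y,a,u,b,u'}c_{xu}c_{xu'}\,\mathbb E\big[\delta_{axu}f^a_{uy}\;\delta_{bxu'}f^b_{u'y}\big].$$
The two variables coincide in two cases. The case $(a,u)=(b,u')$ contributes $\sum_a\|f^a\|^2$. The case $b=\bar a$, $u=u'=x$ contributes at most $\frac tn\sum_a\|f^a\|^2$ in absolute value. Each variable is indexed by two triples, so the derivative terms total at most
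$$\frac tn\sum_{x,y,a,u,b,u'}\mathbb E(\partial_{bxu'}f^a_{uy})^2\le\frac{2td}n\sum_a\|f^a\|^2$$
in absolute value. This proves statement 1.

Next write $\Pi f=\operatorname{diag}(\varphi_1I_k,\dots,\varphi_tI_k)$. Then
$$\sum_a\|L_a^*\Pi f\|^2\le\frac{2t}n\sum_l\mathbb E|\nabla\varphi_l|^2\le\frac{2dt^2}{n^2}\|\Pi f\|^2,$$
which proves statement 2.

By statement 1 and duality, $\sum_a\|L_a^*(f-\Pi f)\|^2\le(1+\epsilon_d)\|f-\Pi f\|^2$. Statement 3 follows from this, statement 2 and the triangle inequality. ∎

Now add to $q_X$ a form of rank at most $t$:
$$\tilde q(Z)=q_X(Z)+(zM-1)\|\Pi_0Z\|_F^2+\beta\|\Pi_1Z\|_F^2.\tag{3.3}$$

**Lemma 3.2.** *Every $\mathbb S_n$-valued $f\in\mathscr P_d$ satisfies*
$$\begin{aligned}\mathbb E\,\tilde q(f)={}&\frac1{1-z^2}\sum_a\big\|(L_{\bar a}^*-zR_{\bar a})f-z(R_a^*-zL_a)f\big\|^2\\&+\Big(\|f\|^2-\|\Pi f\|^2-\sum_a\|L_a^*f\|^2\Big)+z^2\sum_a\big(\|L_af\|^2-\|f\|^2\big).\end{aligned}\tag{3.4}$$
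*In particular, $\mathbb E\,\tilde q(f)\ge-6\epsilon_d\|f\|^2$ when $\epsilon_d\le1$.*

*Proof.* Put $x_a=X_af$, $y_a=fX_a$ and $w_a=L_{\bar a}^*f$, so that $x_a-w_a=L_af$. The product rule gives $L_a^*(fX_a)=(L_a^*f)X_a+\mathcal Ef$. Hence $(L_af,y_a)=(w_{\bar a},y_{\bar a})+(f,\mathcal Ef)$, and
$$\sum_a(x_a,y_a)=2\sum_a(w_a,y_a)+M(f,\mathcal Ef).\tag{3.5}$$

By (3.2), the vector in the first sum of (3.4) is $(1-z^2)w_a-zy_a+z^2x_a$. Its squared norm equals
$$z^2\|x_a\|^2+z^2\|y_a\|^2-2z^3(x_a,y_a)+(1-z^2)\big[\|w_a\|^2-z^2\|x_a-w_a\|^2-2z(w_a,y_a)\big].$$
Sum over $a$, eliminate $\sum_a(w_a,y_a)$ by (3.5), and divide by $1-z^2$. By (3.1), the result is
$$\mathbb E\,q_X(f)-\rho\|f\|^2+\sum_a\|L_a^*f\|^2-z^2\sum_a\|L_af\|^2+zM(f,\mathcal Ef).$$
This proves (3.4), since $\tilde q(Z)=q_X(Z)+zM\langle Z,\mathcal EZ\rangle-\|\Pi Z\|_F^2$. The inequality follows from Lemma 3.1 and $Mz^2<1$. ∎

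### 3.2. The spectrum of the form

**Lemma 3.3.** *There is a random variable $\nu\ge0$ with $\mathbb E\nu^2\to0$ such that $\tilde q(Z)\ge-\nu\|Z\|_F^2$ for all $Z\in\mathbb S_n$.*

*Proof.* Let $\mathcal K$ be the symmetric operator on $\mathbb S_n$ that represents $\tilde q$, and let $\nu$ be the negative part of its smallest eigenvalue. The entries of $\mathcal K$ are quadratic in $g$. By the tail bound for $\|X_a\|_2$, there is a $\Lambda$ independent of $n$ with $\mathbb E\|\mathcal K\|_2^j\le\Lambda^j$ for all $j\le n$.

Fix $\varepsilon>0$ and let $N=\lceil\ln^2n\rceil$. Apply Lemma 3.2 to $f=(\Lambda-\mathcal K)^NY$, and sum over $Y$ in an orthonormal basis of $\mathbb S_n$. For large $n$ we have $6\epsilon_{2N}\le\varepsilon$, and so
$$\mathbb E\operatorname{tr}\big[(\mathcal K+\varepsilon)(\Lambda-\mathcal K)^{2N}\big]\ge0 .$$
An eigenvalue below $-2\varepsilon$ contributes at most $-\varepsilon(\Lambda+2\varepsilon)^{2N}$ to the trace. Every eigenvalue contributes at most $(\Lambda+\varepsilon)^{2N+1}+(\|\mathcal K\|_2+\varepsilon)^{2N+1}$. Hence
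$$\mathbb P(\nu>2\varepsilon)\le\frac{2n^2(\Lambda+\varepsilon)}{\varepsilon}\Big(\frac{\Lambda+\varepsilon}{\Lambda+2\varepsilon}\Big)^{2N}\longrightarrow0 .$$
Since $\mathbb E\nu^4\le\Lambda^4$, it follows that $\mathbb E\nu^2\to0$. ∎

The next lemma constructs matrices on which all the squares in (3.4) nearly vanish.

**Lemma 3.4.** *There is a random linear map $\eta:\mathscr S\to\mathbb S_n$ such that, uniformly over $S\in\mathscr S$ with $\|S\|_F=1$,*
$$\|\Pi\eta(S)-S\|_F=o_P(1),\qquad\|\eta(S)\|_F^2=1/\rho+o_P(1),\qquad\tilde q(\eta(S))=o_P(1).$$

*Proof.* Write $\approx$ for operators whose difference tends to zero in norm on each fixed $\mathscr P_d$. By Lemma 3.1, the operators $L_a,R_a$ and their adjoints are bounded on each $\mathscr P_d$, uniformly in $n$. Also $L_a^*L_b\approx R_a^*R_b\approx\mathbf 1\{a=b\}I$.

Put $T=\sum_aL_aR_a$. By (3.2), $T$ commutes with transposition, and
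$$L_a^*T\approx R_a,\qquad R_a^*T\approx L_a,\qquad T^*T\approx MI.\tag{3.6}$$
Fix a unit $S\in\mathscr S$ and $J\ge1$, and set
$$\eta_J=\sum_{j=0}^Jz^jT^jS,\qquad b_J=\sum_{j=0}^J(Mz^2)^j .$$

*The norm.* Let $\varphi$ be a scalar polynomial of bounded degree with $\mathbb E\varphi^2=O(1)$. By hypercontractivity, multiplication by $\varphi$ is uniformly bounded on each $\mathscr P_d$. The commutator $\varphi L_a-L_a\varphi$ is left multiplication by the matrix $(c_{xu}\partial_{axu}\varphi)_{x,u}$, whose Frobenius norm is at most $\sqrt{t/n}\,|\nabla\varphi|$. Thus $\varphi L_a\approx L_a\varphi$. The same holds for $R_a$ and for $T$.

Moreover $T^*S=0$, and $\|T^*(\varphi S)\|\to0$ by Lemma 3.1(2). Using (3.6),
$$\mathbb E\big[\varphi\|\eta_J\|_F^2\big]=\sum_{j,l\le J}z^{j+l}\big(T^j(\varphi S),T^lS\big)+o(1)=b_J\,\mathbb E\varphi+o(1).$$
Take first $\varphi=1$, and then $\varphi=\|\eta_J\|_F^2$, which is admissible by hypercontractivity. It follows that $\|\eta_J\|_F^2\to b_J$ in mean square.

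*The projection.* By (3.6), up to errors of norm $o(1)$,
$$L_a^*\eta_J=zR_a\eta_{J-1},\qquad R_a^*\eta_J=zL_a\eta_{J-1}.\tag{3.7}$$
So $\sum_a\|L_a^*\eta_J\|^2\to Mz^2b_{J-1}=b_J-1$. Lemma 3.1(3) then gives $\|\Pi\eta_J\|^2\le1+o(1)$. Since $\mathbb E\,\Pi\eta_J=S$, we conclude that $\|\Pi\eta_J-S\|\to0$.

*The form.* For $f=\eta_J$, the second line of (3.4) therefore tends to zero. By (3.7), the vector in the first line is $-z^{J+1}(R_{\bar a}-zL_a)T^JS+o(1)$. Since $z^2<1/2$,
$$\mathbb E\big[\tilde q(\eta_J)+\nu\|\eta_J\|_F^2\big]\le8(Mz^2)^{J+1}+o(1).$$
The quantity in brackets is nonnegative, so Markov's inequality applies.

Now let $J$ tend to infinity slowly enough with $n$. Since $b_J\to1/\rho$, the three claims hold for $S$. The map $S\mapsto\eta_J$ is linear and $\dim\mathscr S=t$ is fixed, so polarization makes them uniform in $S$. ∎

### 3.3. The method

**Algorithm 1.** *Input:* $A_1,\dots,A_m$, the parameter $z$, a cutoff $\vartheta>0$, and $V^TV$ if it is known.

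1. Set $F=(V^TV)^{-1/2}$ if $V^TV$ is known, and $F=\big(\sum_i(A_iA_i^T+A_i^TA_i)\big)^{-1/2}$ otherwise. Rescale $F$ so that $B_i=FA_iF$ satisfy $\sum_{i\le m}\|B_i\|_F^2=mn$.
2. Compute the eigenvalues $\mu_1\le\mu_2\le\cdots$ and orthonormal eigenvectors $Z_1,Z_2,\dots$ of $q_B$ on the traceless symmetric matrices.
3. Report $1+\#\{j:\mu_j<-\vartheta\}$ blocks.
4. To split into two blocks, compute the spectral decomposition $\sqrt n\,Z_1=\sum_j\zeta_ju_ju_j^T$. Divide the indices uniformly at random into ordered pairs $(j,l)$. For each pair, let $\chi$ be the point of $[-1,1]$ nearest to $\sqrt\rho\,(\zeta_j-\zeta_l)$. With probability $(1+\chi)/2$, put $Fu_j$ in $W_1$ and $Fu_l$ in $W_2$. Otherwise do the opposite.

For fixed $m$, a dense eigensolver performs step 2 in $O(n^6)$ flops, the same order as the SVD in [5].

To assess a nonzero $Z$, pass to the coordinates of the $D_i$ and put
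$$\hat Z=(VF)Z(VF)^{-1},\qquad\operatorname{corr}(Z)=\|\Pi_1\hat Z\|_F^2/\|\hat Z\|_F^2 .$$

**Theorem 3.5.** *There is a constant $C_t$, depending only on $t$, with the following property. Assume either*

* *(a) $V^TV$ is known, and put $\omega=0$; or*
* *(b) $V$ is Gaussian and $m\ge C_t^2$, and put $\omega=C_t/\sqrt m$.*

*Then for every $t\ge1$ and $0<z<M^{-1/2}$,*
$$\mu_t\ge-\omega-o_P(1).$$
*If moreover $t\ge2$ and $\beta>0$, then*

1. $\mu_{t-1}\le-\beta\rho+(1+\beta)\omega+o_P(1)$;
2. *all nonzero $Z\in\operatorname{span}\{Z_1,\dots,Z_{t-1}\}$ satisfy $\operatorname{corr}(Z)\ge\rho-(1+\beta^{-1})\omega-o_P(1)$;*
3. *for $t=2$, step 4 returns $W$ with $\mathbb E\operatorname{ov}(W)\ge\rho/2-(1+\beta^{-1})\omega-o(1)$.*

*Proof.* Implied constants depend only on $t$, and we discard events whose probability tends to zero.

*Step 1: the normalization.* Write $(nv)^{1/4}VF=hU$, with $h$ positive definite and $U$ orthogonal. Then $B_i=U^ThX_ihU$. Put $\varepsilon=\|h-I\|_2$. In case (a), $h$ is scalar, and $\varepsilon=o_P(1)$ because $\sum_{i\le m}\|X_i\|_F^2=(1+o_P(1))mn$.

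In case (b), let $H=nVV^T/\|V\|_F^2$ and $\Psi=M^{-1}\sum_aX_aHX_a^T$. Then $F^{-2}$ is a multiple of $V^T\Psi V$, so $h$ is a multiple of $\Psi^{-1/2}$. For Gaussian $V$ we have $\|H\|_2\le5$ and $\|\mathcal EH-I\|_2=o_P(1)$.

Condition on $V$ and fix a unit vector $u$. The variable $m^{-1}\sum_{i\le m}u^TX_iHX_i^Tu$ is a weighted sum of $mn$ independent $\chi_1^2$ variables, with weights at most $5t/(mn)$. By Bernstein's inequality [18, Section 2.8], it deviates from its mean by more than $s$ with probability at most $2\exp(-c_tmn\min(s,s^2))$. The same holds for the transposes. A union bound over a $\frac14$-net of at most $9^n$ unit vectors gives $\|\Psi-I\|_2=O(m^{-1/2})$. The rescaling in step 1 then gives $\varepsilon=O(m^{-1/2})$.

In both cases we may assume $\varepsilon\le1/10$ and $\sqrt M\varepsilon^2=O(\varepsilon)$. After conjugating by $U$, we may also assume $B_a=hX_ah$ and $\hat Z=hZh^{-1}$.

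*Step 2: comparison of the forms.* For $Z\in\mathbb S_n$ put $Y=hZh$. Then
$$\langle B_aZ,ZB_a\rangle=\langle X_aY,YX_a\rangle,\qquad B_aZ=hX_aYh^{-1},\qquad ZB_a=h^{-1}YX_ah .$$
Since $\|X_a\|_2=O(1)$ and $Mz^2<1$, (3.1) gives
$$\|Y-Z\|_F=O(\varepsilon)\|Z\|_F,\qquad|q_B(Z)-q_X(Y)|=O(\varepsilon)\|Z\|_F^2.\tag{3.8}$$
If $Z$ is traceless and $\|Z\|_F=1$, then $\|\Pi_0Y\|_F=O(\varepsilon)$. Using Lemma 3.3, (3.3) and $zM\le\sqrt M$, we obtain
$$q_B(Z)\ge-\beta\|\Pi_1Y\|_F^2-O(\varepsilon)-o_P(1).\tag{3.9}$$
The condition $\Pi_1Y=0$ has codimension at most $t-1$. The bound on $\mu_t$ follows from the min-max principle.

*Step 3: the negative eigenvalues.* Let $\beta>0$. Since $zM-1\ge\beta$, Lemma 3.4 and (3.3) give
$$q_X(Y)\le(-\beta\rho+o_P(1))\|Y\|_F^2$$
on the $t$-dimensional space $\eta(\mathscr S)$. The traceless matrices in $h^{-1}\eta(\mathscr S)h^{-1}$ form a space of dimension at least $t-1$. Together with (3.8), this proves statement 1.

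A unit $Z\in\operatorname{span}\{Z_1,\dots,Z_{t-1}\}$ has $q_B(Z)\le\mu_{t-1}$. Hence (3.8) and (3.9) give
$$\|\Pi_1Z\|_F^2\ge\rho-(1+\beta^{-1})O(\varepsilon)-o_P(1).\tag{3.10}$$
Since $\|\hat Z-Z\|_F=O(\varepsilon)$, statement 2 follows.

*Step 4: rounding.* Let $t=2$, $s_j=u_j^TS_0u_j\in[-1,1]$ and $r=\|\Pi_1Z_1\|_F$. Then
$$\sum_j\zeta_j=\sum_js_j=0,\qquad\sum_j\zeta_j^2=n,\qquad\Big|\sum_j\zeta_js_j\Big|=nr .$$
For a random ordered pair of distinct indices,
$$|\mathbb E(\zeta_j-\zeta_l)(s_j-s_l)|=\frac{2nr}{n-1},\qquad\mathbb E(\zeta_j-\zeta_l)^2=\frac{2n}{n-1}.$$

Let $P_1',P_2'$ project onto the spans of the $u_j$ assigned to the two blocks. Clipping a number $x$ to $[-1,1]$ changes it by at most $x^2/4$. Hence, averaging over step 4,
$$\Big|\mathbb E\,\tfrac1n\operatorname{tr}S_0(P_1'-P_2')\Big|=\tfrac12\big|\mathbb E[\chi\,(s_j-s_l)]\big|\ge\frac n{n-1}\Big(\sqrt\rho\,r-\frac\rho2\Big).$$
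The range of $VW_j$ is the image under $h$ of the range of $P_j'$, so $\|P_j-P_j'\|_2=O(\varepsilon)$. Since $\sqrt\rho\,r\ge\min(\rho,r^2)$, statement 3 follows from (3.10). ∎

In case (a), any cutoff $0<\vartheta<\beta\rho$ makes step 3 report $t$ with probability tending to one. Taking $z$ close to $1/(M\lambda)$ brings the guaranteed correlation $\rho$ arbitrarily close to $1-1/\kappa$.

**Corollary 3.6.** *Let $t=2$.*

1. *Let $V$ be Haar orthogonal and $m\ge1$. Recovery and detection are impossible for $0<\mathrm{SNR}<\mathrm{SNR}_*$. Algorithm 1 solves both for $\mathrm{SNR}>\mathrm{SNR}_*$.*
2. *Let $V$ be Gaussian. Recovery and detection are impossible for $0<\mathrm{SNR}<\mathrm{SNR}_*$. For each $\varepsilon>0$ there is an $m_0$ such that Algorithm 1 solves both whenever $m\ge m_0$ and $\mathrm{SNR}\ge(1+\varepsilon)\mathrm{SNR}_*$.*

*Proof.* The impossibility statements follow from Theorem 2.2.

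Suppose $\kappa\ge\kappa_0>1$ and take $z=\kappa_0^{-1/4}M^{-1/2}$. Then $\rho=1-\kappa_0^{-1/2}$ and $\beta\ge\beta_0:=\kappa_0^{1/4}-1$. Take $\vartheta=\beta_0\rho/2$, and apply Theorem 3.5 with $t=2$ and with $t=1$. Both problems are solved once $\omega$ is small enough in terms of $\kappa_0$.

For orthogonal $V$ we have $\omega=0$. For Gaussian $V$ we have $\omega\to0$ as $m\to\infty$. Finally, $\mathrm{SNR}=\frac{20}{\ln10}\operatorname{artanh}\lambda$, so $\mathrm{SNR}\ge(1+\varepsilon)\mathrm{SNR}_*$ implies $\kappa\ge1+\varepsilon$ for large $m$. ∎

The lower bound does not extend to all $t$. The following first-moment argument, of the kind used in [2], shows this.

**Example 3.7.** Let $V$ be orthogonal and $t=m$. Consider the statistic
$$\Delta=\max_{U\text{ orthogonal}}\Big(\frac1{n^2v}\sum_{i=1}^m\|\operatorname{Bdiag}_{\tau_n}(U^TA_iU)\|_F^2\Big)^{1/2},$$
where $\operatorname{Bdiag}_{\tau_n}$ takes the block diagonal part. On the planted set, the choice $U=V^T$ gives $\Delta\ge\sqrt{m\lambda}-o_P(1)$.

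On the structureless set, the value at a fixed $U$ is the norm of $n^2$ independent centered Gaussians of variance $n^{-2}$. It exceeds $1+u$ with probability at most $e^{-n^2u^2/2}$. The orthogonal group has an $m^{-1/2}$-net in the spectral norm with at most $(3\sqrt m)^{n^2}$ points. Moving $U$ to the net changes the value by at most $2+o_P(1)$. Hence
$$\Delta\le3+\sqrt{\ln(10m)}+o_P(1).$$
So exhaustive search detects the blocks once $m\lambda>(3+\sqrt{\ln(10m)})^2$. For large $m$ this allows $\kappa$ of order $(\ln m)^2/m$.

## 4. Conclusion

For two equal blocks, the random model of [5] has a critical SNR below which no method can recover or reliably detect the blocks. It equals $\mathrm{SNR}_*$ for Haar orthogonal mixing, and $(1+o(1))\mathrm{SNR}_*$ as $m\to\infty$ for Gaussian mixing. The algebraic approach reaches this limit after the matrices are normalized and an anticommutator term is subtracted from its residual.

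The positive results are asymptotic in $n$, and we have not tested them numerically. Three questions remain open: the critical case $\kappa=1$; the exact threshold for Gaussian $V$ at fixed $m$; and, for $t\ge3$, whether any polynomial-time method succeeds with $\kappa<1$.
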